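# A SHORT PROOF OF THE SRINIVASAN–THOMPSON THEOREM ON TOTAL COST AND BOTTLENECK TIME IN TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the balanced transportation problem with real data and positive total supply. Srinivasan and Thompson showed that their cell cost operator algorithm, started from a cost-optimal basis, finds all efficient pairs of total cost, TC, and bottleneck time, BT, in finitely many steps. A short self-contained proof is given, valid under degeneracy and for every choice the algorithm leaves open. It needs no parametric programming, weighted-sum theorem or perturbation. Termination follows from a lemma on spanning trees, which is a form of the known absence of cycling in the simplex method for maximum flows. Their randomized extension to bottleneck shipment, SB, is also treated. It stops with probability one and describes, for each efficient BT, the efficient pairs (TC, SB) as a polygonal line.

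## 1. INTRODUCTION

Let warehouses $i\in I=\{1,\dots,m\}$ have supplies $a_i\ge0$, and let markets $j\in J=\{1,\dots,n\}$ have demands $b_j\ge 0$, where $\sum a_i=\sum b_j>0$. A *solution* is a nonnegative matrix $X=\{x_{ij}\}$ with

$$\sum_{j}x_{ij}=a_i\quad(i\in I),\qquad \sum_i x_{ij}=b_j\quad (j\in J).\tag{1}$$

Given real costs $c_{ij}$ and times $t_{ij}$, its total cost, bottleneck time and bottleneck shipment are

$$TC(X)=\sum_{i,j}c_{ij}x_{ij},\qquad BT(X)=\max_{x_{ij}>0}t_{ij},\qquad SB(X)=\sum_{t_{ij}=BT(X)}x_{ij}.$$

One pair of objective values *dominates* a different pair if it is no larger in either coordinate. An attainable pair is *efficient* if no attainable pair dominates it.

The main theorem of Srinivasan and Thompson [8, Theorem 6] says that their Algorithm 3 finds all efficient pairs $(TC,BT)$ in finitely many steps. The algorithm contains the bottleneck method of Szwarc [10] and Hammer [7] as a special case. The proof in [8], the only earlier one known to us, passes through a weighted-sum description of efficiency, a limit as one weight tends to infinity, and the theory of cost operators. For termination it appeals to a separate report, later published as [9]. Termination is the delicate point, because ties are broken arbitrarily and the transportation simplex method can cycle [3, 6].

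The present proof consists of one invariant, one count of supply across a cut, and a short lemma on trees. The lemma replaces the appeal to [9] and involves neither costs nor shipments.

These ingredients have precedents. Watanabe, Tanaka and Watanabe [11, Theorem 5.1] proved that the network simplex method does not cycle on maximum flow problems, and they too consider edges that both leave and enter the basis. Lemma 1 is the form of that principle needed here, and no novelty is claimed for the principle. The invariant is the familiar one of dual-variable methods [1, 5]. Remark 1 and Lemma 2 reprove elementary observations of [8]. Our contribution is to show that these facts suffice for the whole theorem.

Section 2 contains the preliminaries and Section 3 proves the main theorem. Section 4 specializes it to zero costs. Section 5 proves the extension to $SB$ [8, Theorem 9]. Termination there rests on the classical perturbation of Charnes [2] and the reasoning behind the random choice rule [4, p. 123], and the argument is written out in full.

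## 2. PRELIMINARY DEFINITIONS AND RESULTS

Rows and columns, together called *lines*, are the vertices of a complete bipartite graph whose edges are the *cells* $(i,j)$. A *basis* $B$ is a spanning tree. It determines a unique matrix $X$ that satisfies (1) and vanishes off $B$, and it is *feasible* if $X\geq0$.

If two matrices $X,Y$ have the same row and column sums, then for any numbers $g_{ij},u_i,v_j$,

$$\sum_{i,j} g_{ij}(y_{ij}-x_{ij})=\sum_{i,j}(g_{ij}-u_i-v_j)(y_{ij}-x_{ij}).\tag{2}$$

DEFINITION 1: Adding a nonbasic cell $(e,f)$ to $B$ creates a cycle. Orient it so that $(e,f)$ is crossed from row to column. The cells crossed from row to column are *getters*, and the others are *givers*. An *exchange* adds $(e,f)$ to $B$ and deletes another cell $(r,s)$ of the cycle.

For feasible $B$, let $\Delta$ be the least shipment on a giver and $\chi$ the set of givers attaining it. To *shift* is to add $\Delta$ to each getter and subtract it from each giver. An exchange that deletes a giver yields a feasible basis exactly when that giver lies in $\chi$, and the new solution is then the shifted one.

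DEFINITION 2: Fix $(p,q)\in B$. The two components of $B-\{(p,q)\}$ are the *sides* $R$, containing row $p$, and $C$, containing column $q$. Their sets of rows are $I_R,I_C$, and their sets of columns are $J_R,J_C$.

REMARK 1: If the entering cell lies in $I_R\times J_C$, the cycle passes through it from $R$ to $C$. It can return only through $(p,q)$, from column $q$ to row $p$. Hence $(p,q)$ is a giver.

LEMMA 1: Fix a basic cell $(p,q)$. Perform one or more exchanges, in each of which the entering cell lies in the current $I_R\times J_C$ and the leaving cell is a giver other than $(p,q)$. Then the last basis differs from the first.

PROOF: In any one of the exchanges, follow the cycle from row $p$ to column $q$. The leaving giver $(r,s)$ is crossed from column $s$ to row $r$. So just after a cell leaves, its column is in $R$ and its row is in $C$. Just before a cell enters, the reverse holds. Thus, *if a cell both leaves and enters, each of its lines changes sides.*

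Suppose the first and last bases are both $B_0$. Among the cells of $B_0$ that leave at some time, take one nearest to $(p,q)$ in the tree $B_0$. It must re-enter, so each of its lines changes sides. But one of these lines is joined to row $p$ or column $q$ by a path in $B_0-\{(p,q)\}$, possibly empty, whose cells never leave. That line never changes sides, a contradiction. Q.E.D.

REMARK 2: Let $E$ be a set of attainable pairs such that every attainable pair equals, or is dominated by, a member of $E$. Since domination is transitive, the efficient pairs are exactly the members of $E$ that are not dominated within $E$.

LEMMA 2: Let $(TC^k,BT^k)$, $k=1,\dots,K$, be attainable pairs with $\infty=BT^0>BT^1>\dots>BT^K$. Suppose that

(i) $TC^k\le TC(Y)$ for each $k$ and each solution $Y$ with $BT(Y)<BT^{k-1}$;

(ii) no solution $Y$ has $BT(Y)<BT^K$.

Then the efficient pairs are exactly the listed pairs whose cost does not recur later in the list.

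PROOF: Given a solution $Y$, by (ii) there is a first $k$ with $BT^k\le BT(Y)$. By (i), $TC^k\le TC(Y)$, so Remark 2 applies to the list. The listed costs are nondecreasing, again by (i). Hence a pair is dominated within the list exactly when its cost recurs later. Q.E.D.

## 3. DETERMINATION OF THE EFFICIENT PAIRS (TC, BT)

The algorithm keeps a threshold $\tau$, a running cost $Z$, and dual variables $u_i,v_j$. Call a cell *fast* if $t_{ij}<\tau$ and *slow* otherwise. Its *slack* is $\sigma_{ij}=c_{ij}-u_i-v_j$.

ALGORITHM A (Algorithm 3 of [8], with the same step numbers):

Step (1) Solve the ordinary cost problem [4], obtaining a feasible basis $B$, its solution $X$, and dual variables with $\sigma\ge0$ everywhere and $\sigma=0$ on $B$. Put $Z=TC(X)$ and $\tau=\infty$.

Step (2) Put $\tau=BT(X)$ and append $(Z,\tau)$ to the list.

Step (3) If no slow cell has a positive shipment, go to (2). Otherwise choose such a cell $(p,q)$ and put $\delta=0$.

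Step (4) If $I_R\times J_C$ contains no fast cell, go to (10). Otherwise choose among its fast cells one of least slack. Call this cell $(e,f)$ and its slack $\mu$.

Step (5) Add $\mu$ to $\delta$ and to each $u_i$ with $i\in I_R$. Subtract $\mu$ from each $v_j$ with $j\in J_R$.

Step (6) Form the cycle of $(e,f)$. If some getter is slow and has zero shipment, call it $(r,s)$ and go to (9).

Step (7) Choose $(r,s)\in\chi$, taking $(p,q)$ if possible, and shift.

Step (8) Add $\delta\Delta$ to $Z$ and make the exchange. Go to (3) if $(r,s)=(p,q)$, and to (4) otherwise.

Step (9) Make the exchange without changing $X$, and go to (4).

Step (10) Delete every listed pair whose cost recurs later, and output the rest.

REMARK 3: The statement in [8] also stores a modified cost matrix, in which the cost of $(p,q)$ is raised and the slow nonbasic cells are marked as forbidden. That matrix affects the computation only in step (4), through the unmarked cells of $I_R\times J_C$ other than $(p,q)$. These are precisely the fast cells of that block, and their costs have never been modified.

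By step (6), a slow cell with zero shipment stays at zero. So $BT(X)\le\tau$ throughout, and $t_{pq}=\tau$ as in [8]. There $(p,q)$ is chosen to have the largest shipment, whereas we allow any choice.

THEOREM 1: However its choices are made, Algorithm A never returns to an earlier basis, stops after finitely many steps, and outputs exactly the efficient pairs $(TC,BT)$.

PROOF: Both kinds of exchange keep $B$ feasible with solution $X$. By step (3), $\tau$ strictly decreases at each return to step (2). By step (7), $x_{pq}>0$ until $(p,q)$ leaves the basis.

*Termination.* Slow cells stay slow and never enter the basis. Suppose a sequence of exchanges restores a basis. The cell $(p,q)$ of its first exchange is slow, so it cannot leave during the sequence. Hence $(p,q)$ and $\tau$ stay fixed. No other slow cell can leave either, so step (9) is not used. This contradicts Lemma 1.

There are therefore finitely many exchanges. Step (2) always leads through (3) to (4), and step (4) leads to an exchange or to (10). So the algorithm stops.

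*Costs.* We claim that

$$\sigma\ge0\text{ on fast cells},\qquad \sigma=0\text{ on basic cells},\tag{3}$$

except that $\sigma_{pq}=-\delta$ from the choice of $(p,q)$ until it leaves the basis. This is true initially, and steps (2) and (3) preserve it. Step (5) lowers the slacks on $I_R\times J_C$ by $\mu\ge0$, raises those on $I_C\times J_R$ by $\mu$, and changes no others. The only basic cell in these two blocks is $(p,q)$. By the choice of $\mu$, the claim is preserved and $\sigma_{ef}$ becomes zero. Hence the claim survives the exchange as well.

In a shift, the giver $(p,q)$ has slack $-\delta$ and all other cells of the cycle have slack zero. By identity (2), the cost rises by $\delta\Delta$, so step (8) maintains $Z=TC(X)$.

On each arrival at step (2), all basic slacks are zero. If a solution $Y$ uses only cells that are fast for the old threshold, then (2) and (3) give

$$TC(Y)-TC(X)=\sum\sigma_{ij}y_{ij}\ge0 .$$

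This is condition (i) of Lemma 2.

*The last threshold.* When the algorithm stops, $(p,q)$ is the only cell between the two sides on which $X$ ships. Therefore

$$\sum_{i\in I_R}a_i-\sum_{j\in J_R}b_j=x_{pq}>0.$$

Every solution must then use a cell of $I_R\times J_C$, and all these cells are slow. This is condition (ii), and Lemma 2 completes the proof. Q.E.D.

REMARK 4: Lemma 2 also gives Theorem 1 of [8], concerning the method that solves a fresh cost problem below each successive bottleneck time. There (i) and (ii) hold by construction, and the method is finite because $BT$ takes at most $mn$ values.

## 4. THE BOTTLENECK TRANSPORTATION PROBLEM

Take all costs and dual variables to be zero. Then any feasible basis can start Algorithm A, and any fast cell of $I_R\times J_C$ can enter. This is Algorithm 4 of [8]. As observed there, choosing an entering cell of least time gives the Szwarc–Hammer method.

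COROLLARY: With zero costs, for every feasible starting basis and all permitted choices, Algorithm A stops with a solution $X$ of minimum bottleneck time.

PROOF: It stops by Theorem 1, whose proof shows that every solution has bottleneck time at least the final $\tau$. By Remark 3, $BT(X)\le\tau$. Q.E.D.

## 5. DETERMINATION OF THE EFFICIENT PAIRS (TC, BT) AND (TC, SB)

For a threshold $\tau$, call a cell *admissible* if $t_{ij}\le\tau$, and let $P_\tau$ be the set of solutions using only admissible cells. Put $\gamma_{ij}=1$ if $t_{ij}=\tau$ and $\gamma_{ij}=0$ otherwise. In this section,

$$S(Y)=\sum\gamma_{ij}y_{ij},\qquad \sigma_{ij}=c_{ij}+\delta\gamma_{ij}-u_i-v_j .$$

Thus $S(Y)=SB(Y)$ when $BT(Y)=\tau$, and $S(Y)=0$ when $BT(Y)<\tau$. The efficient pairs $(TC,S)$ over $P_\tau$ generally form a continuum, which the algorithm describes by finitely many points.

ALGORITHM B (Algorithm 6 of [8]): Steps (1), (2), (9) and (10) are those of Algorithm A. The others are as follows.

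Step (3) Put $\delta=0$ and begin a record for $\tau$ with the point $(Z,S(X))$.

Step (4) Find $u'_i,v'_j$ such that $d_{ij}=u'_i+v'_j-\gamma_{ij}$ vanishes on $B$. If no admissible cell has $d_{ij}>0$, go to (10). Otherwise choose such a cell $(e,f)$ minimizing $\sigma_{ij}/d_{ij}$, and call the minimum $\mu$.

Step (5) Add $\mu u'$ to $u$, $\mu v'$ to $v$, and $\mu$ to $\delta$.

Step (6) Form the cycle of $(e,f)$. If some getter is inadmissible, call it $(r,s)$ and go to (9).

Step (7) Choose $(r,s)\in\chi$ by a fresh uniform random draw, and shift.

Step (8) Add $\delta\Delta d_{ef}$ to $Z$, make the exchange, and record $(Z,S(X))$. Go to (2) if $S(X)=0$, and to (4) otherwise.

Step (11) From each record, delete every point for which another point of that record has the same cost and smaller $S$.

REMARK 5: In [8], the stored cost of an admissible cell is $c_{ij}+\delta\gamma_{ij}$, and the forbidden cells are the inadmissible nonbasic ones. We follow the worked example of [8] in two details. The initial point is recorded, and step (4) excludes the currently forbidden cells (the printed $c^k_{ij}\neq M$ is read as $c^{k+1}_{ij}\neq M$).

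THEOREM 2: Algorithm B stops with probability one, even if the choices in steps (4) and (6) depend arbitrarily on the past. When it stops, its list consists of exactly the efficient pairs $(TC,BT)$. For each listed $\tau$, the polygonal line through the successive points left in its record is exactly the set of efficient pairs $(TC,S)$ over $P_\tau$.

PROOF: *Costs.* Step (6) keeps $X$ in $P_\tau$, so step (9) deletes only cells with zero shipment. We claim that $\delta\geq0$, that $\sigma\ge0$ on admissible cells, and that $\sigma=0$ on admissible basic cells. This holds initially. Step (5) replaces $\sigma$ by $\sigma-\mu d$ with $\mu\ge0$, which preserves the claim and makes $\sigma_{ef}=0$. When $\tau$ is lowered, each cell that remains admissible had $\gamma_{ij}=0$, so its slack is unchanged once $\delta$ is reset. This proves the claim. Identity (2) now gives

$$TC(Y)+\delta S(Y)\ \ge\ TC(X)+\delta S(X)\qquad\text{for all }Y\in P_\tau.\tag{4}$$

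Inequality (4) holds with the same $\delta$ just before and just after a shift. The two solutions therefore have equal values of $TC+\delta S$, and (4) holds for every $X$ on the segment between them. By (2) with $g=\gamma$, the shift lowers $S$ by $\Delta d_{ef}$. It thus raises $TC$ by $\delta\Delta d_{ef}$, and $Z=TC(X)$ is maintained.

*Efficient pairs.* Suppose the algorithm stops. For each $\tau$, these segments form a path. It begins, with $\delta=0$, at a cheapest member of $P_\tau$. It ends at a minimizer of $S$ over $P_\tau$. Indeed, at its end either $S(X)=0$, or step (4) finds no cell and (2) gives

$$S(Y)-S(X)=-\sum d_{ij}y_{ij}\ge0\qquad\text{for all }Y\in P_\tau.$$

In the first case, (4) shows that $X$ is cheapest among the solutions with $BT<\tau$. In the second case $S(X)>0$, so there are no such solutions. Lemma 2 gives the assertion about $(TC,BT)$.

Now let $Y\in P_\tau$. If $S(Y)$ is at least the starting value of $S$, the start of the path is no worse than $Y$ in either objective. Otherwise the path contains an $X$ with $S(X)=S(Y)$, and $TC(X)\le TC(Y)$ by (4). So Remark 2 applies to the pairs on the path.

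Along the path, cost rises at rate $\delta$ as $S$ falls, and $\delta$ never decreases. The dominated pairs are therefore those of an initial piece of constant cost, apart from its last point. Step (11) removes exactly this piece.

*Termination.* There are finitely many pairs $(B,(e,f))$, and each determines $\chi$. At every draw, each member of $\chi$ has conditional probability at least $1/(mn)$. So, with probability one, at every pair met infinitely often in step (7), every member of $\chi$ is drawn infinitely often.

Suppose a run with this property is infinite. Eventually $\tau$ is constant and step (9) no longer occurs, since that step removes a cell permanently. Call a basis *recurrent* if it occurs infinitely often, and fix a recurrent basis $B_0$.

For the analysis only, add $\varepsilon,\varepsilon^2,\dots,\varepsilon^{m+n-1}$ to the shipments on $B_0$, and change the supplies and demands accordingly. The shipments on any basis are an invertible linear function of those on $B_0$. Each is thus a nonconstant polynomial in $\varepsilon$ whose constant term is its unperturbed value. Hence, for small $\varepsilon>0$, no basic shipment is zero, and every basis feasible after the perturbation was feasible before it.

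Among the recurrent bases feasible after the perturbation, which include $B_0$, take a basis $B$ of least perturbed $S$. Some cell $(e,f)$ enters $B$ infinitely often. Exchange it for a giver of least perturbed shipment. The new basis is feasible after the perturbation, and its perturbed $S$ is smaller because both $d_{ef}$ and the amount shifted are positive. It is also feasible without the perturbation, so the deleted giver belongs to $\chi$. The new basis is therefore recurrent, contrary to the choice of $B$. Q.E.D.

REMARK 6: Requiring $BT=\tau$ exactly removes only the endpoint with $S=0$, if there is one. Indeed, if a solution with $S>0$ is dominated by one with $S=0$, it is also dominated by their average, which has $S>0$.
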